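\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Rbar}{\overline{\mathcal R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GIP}{\mathrm{GIP}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Can Deep Neural Networks Learn Their Own Function Space?\\
The initial plateau of mean field training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that mean field training of networks with three or more layers suffers from the curse of dimensionality even if the target is a three-layer network of norm one. With unlimited width and data, the risk at time $T$ can exceed $T^{-41/d}$, although parameters of vanishing risk lie within distance one of the initialization. We also characterize the targets on which training, with suitable layerwise learning rates, makes progress in polynomial time. For two layers, they are the targets which correlate with a ReLU neuron. For any larger depth, and inputs with a small informative part, they are the targets which correlate with the positive part of a polynomial of bounded degree. In this setting a third layer can shorten the initial plateau exponentially, while further layers add no new targets. The results hold for smooth rectifiers such as GELU, SiLU and softplus.
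\end{abstract}

\section{Introduction}

Two-layer networks approximate Barron functions at a rate which is independent of the dimension \cite{Bar93}. How quickly training finds good approximations is a separate question. Wojtowytsch and E \cite{WE20} showed that for some Lipschitz targets on $[0,1]^d$, the risk along mean field gradient flow cannot decay faster than $t^{-4/(d-2)}$, however many neurons and samples are used. The reason is that parameters move slowly and all good parameters are far away. This obstruction disappears for targets in the natural function space of the architecture, and for such targets their two-layer experiments showed dimension-independent rates.

One may therefore hope that an architecture can be trained quickly on its own function space. We show that this fails at every depth from three on, and we identify the much smaller class of functions which governs the start of training.

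Equip $\R^m$ with the inner product $\ip uv=\frac1m\sum_i u_iv_i$ and its norm $\|\cdot\|$. A network with $L\ge2$ layers has $H=L-1$ hidden layers of width $m$ and is given by
\begin{equation}\label{net}
u_0=x/\sqrt d,\qquad z_\ell=W_\ell u_{\ell-1}+b_\ell,\quad u_\ell=\sigma(z_\ell)\quad(1\le\ell\le H),\qquad f_\Theta(x)=\ip a{u_H}.
\end{equation}
We assume that $\sigma$ is a \emph{smooth rectifier}: $\sigma(z)=\int(z-s)_+\,\kappa(s)\d s$ for a Schwartz function $\kappa$ with $\int\kappa=1$. The entries of the initial parameters $\Theta_0$ are independent centered Gaussians, of variance $1/m$ in $W_2,\dots,W_H$ and of variance $1$ otherwise. Data distributions $\P$ are always supported in the ball $\{|x|\le\sqrt d\}$, and targets satisfy $|f^*|\le1$. The risk and the risk of the zero function are
\[
\Risk(\Theta)=\frac12\int(f_\Theta-f^*)^2\d\P,\qquad \Rbar=\frac12\int (f^*)^2\d\P .
\]
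The parameters $\Theta_t$ follow the gradient flow of $\Risk$ with respect to the norm
\[
\|\Theta\|^2=\frac1m|W_1|_F^2+\sum_{\ell=2}^H|W_\ell|_F^2+\sum_{\ell=1}^H\|b_\ell\|^2+\|a\|^2 .
\]
For $L=2$ this is the usual mean field flow. For general $L$ it is the maximal update parametrization \cite{YH21}, in which all layers learn features. We allow the gradient of each layer to be multiplied by a learning rate in $[0,1]$. All lower bounds hold for every choice of these rates. \emph{With high probability} (whp) means with probability tending to one as $m\to\infty$, everything else being fixed.

By a \emph{unit ReLU network} we mean a finite network of the form \eqref{net} with activation $z_+$ and output $\sum_ia_iu_{H,i}$, in which the squares of all weights and biases sum to at most one.

\begin{theorem}\label{thm curse}
Let $L\ge3$, $d>40$ and $\gamma>40/d$, and let $\P$ be uniform on $[0,1]^d$. For every sufficiently large $T$ there is a three-layer unit ReLU network $f^*$ such that
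\[
\inf_{\|\Theta-\Theta_0\|\le1}\Risk(\Theta)\to0\quad\text{in probability as }m\to\infty,
\qquad\text{but whp}\quad \Risk(\Theta_T)\ge T^{-\gamma}.
\]
\end{theorem}

For the gradient flow of a convex risk, the first property would give $\Risk(\Theta_T)\le \frac1{2T}+o(1)$. Here, instead, the flow is still on its initial plateau $\Risk\approx\Rbar$ at time $T$.

Our second result describes when this plateau is short. For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients in the variable $x/\sqrt d$, and set
\[
\rho_k(f^*,\P)=\sup\left\{\Big|\int f^*\,p_+\d\P\Big|\;:\;\deg p\le k,\ |p|_1\le1\right\}.
\]
Up to normalization, $\rho_1$ is dual to the Barron norm. Consider a sequence of problems $(f^*_d,\P_d)$ indexed by the dimension. We call $\rho_k$ \emph{noticeable} if $\rho_k(f_d^*,\P_d)\ge d^{-A}$ for some $A$ and all large $d$. We call the sequence \emph{weakly learnable at depth $L$} if there is $A$ such that, for all large $d$ and suitable learning rates, whp $\Risk(\Theta_t)\le\Rbar-d^{-A}$ at time $t=d^A$.

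\begin{theorem}\label{thm char}
Assume that each $\P_d$ is concentrated on a sphere centered at the origin.
\begin{enumerate}
\item The sequence is weakly learnable at depth $2$ if and only if $\rho_1$ is noticeable.
\item If $\rho_k$ is noticeable for some fixed $k$, the sequence is weakly learnable at every depth $L\ge3$. It suffices to train the last two layers.
\item Suppose that for some fixed $\eps>0$ either
\begin{enumerate}
\item the sphere has radius at most $d^{1/2-\eps}$, or
\item $\P_d$ is uniform on $\{\pm1\}^d$ and $f^*_d$ depends on at most $d^{1-2\eps}$ coordinates.
\end{enumerate}
If the sequence is weakly learnable at some depth, then $\rho_k$ is noticeable for some $k$. In particular, it is weakly learnable at depth $3$.
\end{enumerate}
\end{theorem}

Case (a) includes every target and every distribution on the unit sphere. A single family of examples displays all three possibilities. For $x$ uniform on $\{\pm1\}^d$, form $\lfloor d/s\rfloor$ disjoint blocks of $s$ coordinates. Let $S(x)$ count the blocks in which all coordinates equal $1$. The \emph{generalized inner product} $\GIP_s=(-1)^S$ is computed by a three-layer ReLU network with $O(d)$ neurons and weights of size $O(d)$.

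\begin{corollary}\label{cor gip}
The parity $\GIP_1$ is weakly learnable at depth $2$. For fixed $s\ge2$, $\GIP_s$ is weakly learnable at depth $3$, while for large $d$ two-layer networks whp satisfy $\Risk(\Theta_t)\ge\Rbar-e^{-c_sd}$ up to time $e^{c_sd}$, where $c_s>0$. For $s=\lfloor\frac18\log_2d\rfloor$, $\GIP_s$ is not weakly learnable at any depth.
\end{corollary}

All lower bounds for deep networks are derived from the following statement.

\begin{theorem}\label{thm plateau}
Let $L\ge2$ and $0<\alpha<1/10$. There are $k\in\mathbb N$ and $r_0>0$, depending only on $\sigma,L,\alpha$, such that the following holds for $0<r\le r_0$ and $d\le r^{-1/\alpha}$. Assume that $\P$ is a finite convex combination of probability measures $Q$, each of which satisfies
\[
\operatorname{diam}(\operatorname{spt}Q)\le r^\alpha\sqrt d\qquad\text{and}\qquad\rho_k(f^*,Q)\le d^{-k}r^{5/2}.
\]
Then whp $\Risk(\Theta_t)\ge\Rbar-r^2$ for all $t\le r^{-1/2+2\alpha}$.
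\end{theorem}

The idea is as follows. To move a distance $r$ in time $t$, the flow must reduce the risk by $r^2/t$. We therefore need to describe $f_\Theta$ on the ball of radius $r$ up to an error much smaller than $r^2$. Taylor's formula cannot do this uniformly in $m$, because a few neurons may move very far. We keep these neurons exactly and show that, up to an error of about $r^{5/2}$, such neurons in different layers do not interact. What remains is a sum of single nonlinearities applied to smooth functions, whatever the depth.

Section~\ref{sec background} collects preliminary estimates. Theorem~\ref{thm plateau} is proved in Section~\ref{sec landscape}, Theorem~\ref{thm curse} in Section~\ref{sec curse}, and Theorem~\ref{thm char} and its corollary in Section~\ref{sec escape}. Section~\ref{sec discussion} discusses the scope of the results. An appendix contains a lemma on random features.

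\subsection{Previous Work}

The lower bound of \cite{WE20} was extended to smoother targets in \cite{NY25} and to multi-layer networks in \cite{EW20}, where function spaces for deep networks are also constructed. In these results the target lies outside the function space of the network. We use the same dissipation inequality, but on a small ball and with targets inside that space.

Malach and Shalev-Shwartz \cite{MS19} conjectured that deep networks only learn what shallow networks can roughly approximate. In \cite{MYSS21}, weak approximability by three-layer networks is shown to be necessary in fixed dimension, for models with polynomially many parameters. The approximating networks have width exponential in $d$, and the hard targets have very large Lipschitz constants. Abbe et al.\ \cite{ACHM22} show that noisy gradient descent on networks of polynomial size needs a correlation between the target and a typical initial neuron, under the same padding as in case (b) above. Both bounds deteriorate with the number of parameters. We consider exact gradients and unlimited width, where even parities are weakly learnable, and obtain a condition which is also sufficient.

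Separations between trained two- and three-layer networks for particular targets appear in \cite{SL22,RZG23,NDL23}. Mean field networks with a frozen first layer are studied in \cite{CVB22}. In \cite{RWL26}, constant and logarithmic depth are separated for layerwise training of polynomial networks. For ReLU networks, separating large constant depths by expressivity meets barriers from circuit complexity \cite{VS20}. These do not affect our lower bounds, since our targets are easy to represent.

Several ingredients have earlier sources. The exponential growth of well-placed neurons drives the convergence results of \cite{CB18,Woj20} and, with added noise, of \cite{WLLM19}. Bounds for products of random matrices on sparse vectors were used in \cite{ALS19} to justify linearization, and quadratic expansions of wide networks were studied in \cite{BL20}. The correlation bound for $\GIP_s$ is due to \cite{BNS92}.

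\section{Background}\label{sec background}

Unless stated otherwise, $C,c>0$ depend only on $\sigma$, $L$ and their subscripts. Products and functions of vectors are taken entrywise, and $\E$ refers to the initialization. We use standard facts about Gaussian matrices, nets and concentration from \cite{Ver18}. All derivatives of positive order of a smooth rectifier are bounded, and
\begin{equation}\label{sigma}
|\sigma(z)-z_+|+|\sigma(z)-z\sigma'(z)|\le2\int|s\,\kappa(s)|\d s .
\end{equation}

\subsection{A Speed Limit}

Let $\Omega$ be the set of parameters for which $\|a\|,\|b_\ell\|\le3$ and every $W_\ell$ has operator norm at most $3$. Here $\R^d$ carries the Euclidean norm and $\R^m$ the norm $\|\cdot\|$. Whp $\Theta_0\in\Omega$. A perturbation $\Delta$ of the parameters changes each matrix by at most $\|\Delta\|$ in operator norm. By induction over the layers,
\begin{equation}\label{lip}
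z_\ell(x),\ u_\ell(x),\ f_\Theta(x)\ \text{ are bounded by $C$ and $C$-Lipschitz in $\Theta$ on }\{\operatorname{dist}(\Theta,\Omega)\le1\}.
\end{equation}
Since $\E f_{\Theta_0}(x)^2=\E\|u_H(x)\|^2/m\le C/m$, we have $\Risk(\Theta_0)\to\Rbar$ in probability.

The learning rates lie in $[0,1]$, so $\|\dot\Theta_t\|^2\le-\frac{d}{dt}\Risk(\Theta_t)$. As in \cite{WE20}, Cauchy--Schwarz gives
\begin{equation}\label{speed}
\Big(\int_0^t\|\dot\Theta_s\|\d s\Big)^2\le t\,\big(\Risk(\Theta_0)-\Risk(\Theta_t)\big).
\end{equation}
In particular, the flow exists for all times. Define
\[
\Gamma(r,\P)=\sup_{\|\Theta-\Theta_0\|\le r}\Big|\int f^*f_\Theta\d\P\Big|.
\]

\begin{lemma}\label{lem trap}
If whp $\Gamma(r,\P)\le\Gamma_0$, and if $T\,\Gamma_0<r^2$, then whp $\Risk(\Theta_t)\ge\Rbar-\Gamma_0$ for all $t\le T$.
\end{lemma}

\begin{proof}
On the ball of radius $r$ we have $\Risk(\Theta)\ge\Rbar-\int f^*f_\Theta\d\P\ge\Rbar-\Gamma_0$. If the flow reaches the boundary of the ball by time $T$, then \eqref{speed} gives $r^2\le T(\Gamma_0+\Risk(\Theta_0)-\Rbar)$. Whp this is false.
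\end{proof}

\subsection{Rectified Polynomials}

The norm $|\cdot|_1$ is submultiplicative, and $|p(x)|\le|p|_1$ for $|x|\le\sqrt d$.

\begin{lemma}\label{lem reduce}
If $\deg p+\deg q\le k$ and $\psi\in\{\mathrm{id},\sigma\}$, then
$\big|\int f^*q\,\psi(p)\d\P\big|\le C|q|_1(1+|p|_1)\,\rho_k(f^*,\P)$.
\end{lemma}

\begin{proof}
With $M=|q|_1$ we have $q\,p_+=((q+M)p)_+-(Mp)_+$ on the ball. Thus $|\int f^*qp_+\d\P|\le3|q|_1|p|_1\rho_k$. Now use $p=p_+-(-p)_+$ and $\sigma(p)=\int(p-s)_+\kappa(s)\d s$.
\end{proof}

\subsection{Smoothness at Initialization}

In the rest of this section and in Section~\ref{sec landscape}, $W_\ell,b_\ell,a,z_\ell,u_\ell$ denote values at initialization. Let $D_\ell=\sigma'(z_\ell)$, which we also view as a diagonal matrix. The backpropagated vectors are
\[
g_H=a,\qquad g_\ell=W_{\ell+1}^TD_{\ell+1}g_{\ell+1}.
\]
A \emph{field} is a map from $\{|x|\le\sqrt d\}$ to $\R^m$. A random field $V$ is \emph{regular} if
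\[
\E\big|\partial_{v_1}\cdots\partial_{v_j}V_i(x)\big|^q\le C_{j,q}\qquad\text{for all } i,\quad j\ge0,\quad q\ge2,\quad |x|,|v_1|,\dots,|v_j|\le\sqrt d .
\]
The constants may not depend on $m$ or $d$. By the chain rule and H\"older's inequality, regularity is preserved by sums, products, and composition with functions whose derivatives of positive order are bounded.

\begin{lemma}\label{lem regular}
The fields $z_\ell,u_\ell,D_\ell,g_\ell$, $1\le\ell\le H$, are regular.
\end{lemma}

\begin{proof}
Clearly $z_1$ is regular. Suppose that $V$ is regular and independent of $W_\ell$, $\ell\ge2$. For any derivative $\partial$, the entries of $\partial(W_\ell V)$ are conditionally Gaussian with variance $\|\partial V\|^2$. By Jensen's inequality, $W_\ell V$ is regular. This proves the claim for $z_\ell,u_\ell,D_\ell$ by induction.

For $\ell<H$, let $w$ be $\sqrt m$ times the $i$-th column of $W_{\ell+1}$. The same induction shows that $V=D_HW_H\cdots W_{\ell+2}D_{\ell+1}w$ is regular. Since $g_{\ell,i}=m^{-1/2}\sum_ja_jV_j$ and $a$ is independent of $V$, the derivative $\partial g_{\ell,i}$ is conditionally Gaussian with variance $\|\partial V\|^2$.
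\end{proof}

\section{Deep Networks Are Shallow Near Initialization}\label{sec landscape}

\begin{proposition}\label{prop main}
Let $L\ge2$ and $0<\alpha<1/10$. There are $k$ and $r_0$, depending only on $\sigma,L,\alpha$, with the following property. If $r\le r_0$, $d\le r^{-1/\alpha}$ and $\operatorname{diam}(\operatorname{spt}Q)\le r^\alpha\sqrt d$, then whp
\[
\Gamma(r,Q)\le r^{-\alpha}\big(r^{5/2}+d^k\rho_k(f^*,Q)\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm plateau}]
Apply the proposition to each of the finitely many measures $Q$. Whp $\Gamma(r,\P)\le\Gamma_0:=2r^{5/2-\alpha}$. For small $r$ we have $\Gamma_0\le r^2$ and $r^{-1/2+2\alpha}\Gamma_0<r^2$, so Lemma~\ref{lem trap} applies.
\end{proof}

We now prove the proposition. We write $X\lesssim Y$ if $X\le C_\alpha\log(1/r)^{C}\,Y$. Throughout, $r$ is small in terms of $\sigma,L,\alpha$, and $m\ge1/r$. Put
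\[
\lambda=r^{-\alpha/(4n)},
\]
where the integer $n=n(L)\ge2$ will be specified in Section~\ref{sec tame}.

\subsection{Truncation}

Fix a smooth function $\chi$ with bounded derivatives such that $\chi(t)=t$ on $[-1,1]$ and $|\chi(t)|\le\min(|t|,2)$. The fields
\[
\bar g_\ell=\lambda\,\chi(g_\ell/\lambda),\qquad\Lambda_\ell=\bar g_\ell\,\sigma''(z_\ell)
\]
are regular uniformly in $\lambda\ge1$, and their entries are bounded by $C\lambda$. Since all moments of $g_{\ell,i}(x)$ are bounded,
\begin{equation}\label{clip}
\E\|g_\ell(x)-\bar g_\ell(x)\|\lesssim r^3 .
\end{equation}

Fix $x_0\in\operatorname{spt}Q$ and let $T_jV$ be the Taylor polynomial of $V$ at $x_0$ of degree $j-1$. For regular $V$, the integral form of the remainder and a count of the coefficients give
\[
\E\|V_i-T_jV_i\|^2_{L^2(Q)}\le C_jr^{2\alpha j},\qquad \E|T_jV_i|_1^q\le C_{j,q}\,d^{jq}.
\]
Choose $q$ with $\lambda^{-q}\le r^4$. By Markov's inequality and a union bound over $j$, there are constants $K_j=K_j(\sigma,L,\alpha)$ such that for each $i$, with probability at least $1-r^4$,
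\begin{equation}\label{good}
\|V_i-T_jV_i\|_{L^2(Q)}\le K_jr^{\alpha j-2}\quad\text{and}\quad|T_jV_i|_1\le K_j\lambda d^j\qquad\text{for all }j\ge1.
\end{equation}
Write $\|V\|_Q^2=\int\|V\|^2\d Q$, and $[P]^2=\frac1m\sum_i|P_i|_1^2$ for a polynomial field $P$. By Jensen's inequality, the same probability bound holds for the averaged statement
\begin{equation}\label{goodavg}
\|V-T_jV\|_Q\le K_jr^{\alpha j-2}\quad\text{and}\quad[T_jV]\le K_j\lambda d^j\qquad\text{for all }j\ge1.
\end{equation}

Let $G_\ell$ be the set of neurons $i$ for which \eqref{good} holds for both $V=D_\ell$ and $V=\Lambda_\ell$. This set does not depend on $x$. Put
\[
\bar D_\ell=1_{G_\ell}D_\ell,\qquad\bar\Lambda_\ell=1_{G_\ell}\Lambda_\ell .
\]
Let $\mathcal E$ be the event that $\Theta_0\in\Omega$, that $|G_\ell^c|\le rm$ for all $\ell$, and that \eqref{goodavg} holds for the \emph{basic fields} $z_\ell$, $u_\ell$, $\bar g_\ell$, $D_\ell g_\ell$, $D_\ell\bar g_\ell$, $1\le\ell\le H$. By Markov's inequality, the probability that $\Theta_0\in\Omega$ but $\mathcal E$ fails is at most $Cr^3$.

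\subsection{Sparse and Flat Vectors}

Call $v\in\R^m$
\begin{itemize}
\item \emph{sparse} if $v=v'+v''$, where $v'$ has at most $2rm$ non-zero entries, $\|v'\|\lesssim r$ and $\|v''\|\lesssim r^{3/2}$;
\item \emph{flat} if $\|v\|\lesssim r$ and $\|1_Iv\|\lesssim r^{3/2}$ for every set $I$ of at most $2rm$ indices.
\end{itemize}
Cauchy--Schwarz and Chebyshev's inequality give three facts.
\begin{itemize}
\item[(F1)] If $s$ is sparse and $v$ is flat, then $\ip{|s|}{|v|}\lesssim r^{5/2}$.
\item[(F2)] If $\|v\|\lesssim r$, then $|v_i|\lesssim r^{1/2}$ for all but $rm$ indices. So if also $\|w\|\lesssim r$ and $|I|\le rm$, every vector bounded entrywise by $C\min(|v|,v^2)+1_I|w|$ is sparse.
\item[(F3)] If $v$ is flat, then $|v_i|\lesssim r$ for all but $rm$ indices.
\end{itemize}
For $1\le h<\ell\le H$ let $J_{\ell h}=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_{h+1}W_{h+1}$. Let $\mathcal S$ be the set of vectors with $\|s\|\le1$ and at most $2rm$ non-zero entries.

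\begin{lemma}\label{lem rip}
For every $x$ there is an event $\mathcal E_x$, holding whp uniformly in $x$, on which
\begin{align}
|\ip{s'}{J_{\ell h}s}|&\lesssim r^{1/2},\label{rip1}\\
\Big|\Big\langle g_\ell\,\sigma''(z_\ell),\ \min\Big\{\lambda^2,\Big(\sum_{h<\ell}J_{\ell h}s_h\Big)^2\Big\}\Big\rangle\Big|&\lesssim\lambda^2r^{1/2}\label{rip2}
\end{align}
for all layers and all $s,s',s_1,\dots,s_{\ell-1}\in\mathcal S$. On this event, $J_{\ell h}$ maps sparse vectors to flat vectors.
\end{lemma}

\begin{proof}
The set $\mathcal S$ contains an $r$-net of cardinality at most $\exp(Crm\log(1/r))$. Fix vectors in this net. Condition on the layers below $\ell$, assuming that they obey the bounds defining $\Omega$. Then the inner product in \eqref{rip1} is a centered Gaussian function of $W_\ell$ with variance at most $C/m$. Conditionally on all hidden layers, the inner product in \eqref{rip2} is a centered Gaussian function of $a$ with variance at most $C\lambda^4/m$.

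A union bound gives the estimates $C\sqrt{r\log(1/r)}$ and $C\lambda^2\sqrt{r\log(1/r)}$ on the net, unless $\Theta_0\notin\Omega$ or an event of probability $Ce^{-rm}$ occurs. For $\Theta_0\in\Omega$, the two expressions are Lipschitz in the vectors with constants $C$ and $C\lambda$. Hence the estimates extend to $\mathcal S$. The last claim follows from \eqref{rip1} by taking the supremum over $s'$ supported in $I$.
\end{proof}

\subsection{Expansion to Order $r^{5/2}$}

Let $\Theta=\Theta_0+\Delta$ with $\|\Delta\|\le r$, and write $\Delta W_\ell,\Delta b_\ell,\Delta a$ for the components of $\Delta$. Set
\[
\pi_\ell=\Delta W_\ell\,u_{\ell-1}+\Delta b_\ell,\qquad\Phi(z,t)=\sigma(z+t)-\sigma(z)-\sigma'(z)t,
\]
and note that $|\Phi(z,t)|\le C\min(|t|,t^2)$. The exact increments $\zeta_\ell$ of $z_\ell$ and $\omega_\ell$ of $u_\ell$ satisfy $\omega_0=0$ and
\[
\zeta_\ell=\pi_\ell+(W_\ell+\Delta W_\ell)\,\omega_{\ell-1},\qquad\omega_\ell=\sigma(z_\ell+\zeta_\ell)-u_\ell .
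\]
We approximate $\zeta_\ell$ by $\delta_\ell+e_\ell$. The part $\delta_\ell$ is linear in $\Delta$, while $e_\ell$ carries the nonlinear response of the earlier layers. Starting from $\delta_1=\pi_1$, $e_1=0$ and $\hat\omega_0=0$, define
\begin{align*}
\hat\omega_\ell&=\sigma(z_\ell+\delta_\ell)-u_\ell+\bar D_\ell e_\ell,\\
\delta_{\ell+1}&=\pi_{\ell+1}+W_{\ell+1}\bar D_\ell\delta_\ell,\\
e_{\ell+1}&=W_{\ell+1}(\hat\omega_\ell-\bar D_\ell\delta_\ell).
\end{align*}
The essential feature is that $e_\ell$ never appears inside $\sigma$. For $\Theta_0\in\Omega$, all of these vectors have norm at most $Cr$. Our approximation of $f_\Theta$ is
\begin{align}
\hat f={}&\ip{a+\Delta a}{u_H}+\ip{\Delta a}{\hat\omega_H}+\sum_{\ell=1}^H\ip{D_\ell g_\ell}{\pi_\ell+\Delta W_\ell\,\hat\omega_{\ell-1}}\nonumber\\
&+\sum_{\ell=1}^H\Big(\ip{\bar g_\ell}{\Phi(z_\ell,\delta_\ell)}+\ip{\bar\Lambda_\ell\delta_\ell}{e_\ell}\Big).\label{fhat}
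\end{align}

\begin{lemma}\label{lem expand}
On $\mathcal E\cap\mathcal E_x$, for all $\|\Delta\|\le r$,
\[
|f_\Theta(x)-\hat f(x)|\lesssim\lambda^2r^{5/2}+\sum_\ell\|g_\ell(x)-\bar g_\ell(x)\| .
\]
\end{lemma}

\begin{proof}
We omit the layer index where it is clear.

\emph{Step 1: $e_\ell$ is flat.} The recursion can be written as
\[
e_{\ell+1}=W_{\ell+1}(D_\ell e_\ell+s_\ell),\qquad s_\ell=\Phi(z_\ell,\delta_\ell)+1_{G_\ell^c}D_\ell(\delta_\ell-e_\ell).
\]
Each $s_\ell$ is sparse by (F2). Therefore $e_\ell=\sum_{h<\ell}J_{\ell h}s_h$ is flat by Lemma~\ref{lem rip}.

\emph{Step 2: the hidden layers.} We claim that
\begin{equation}\label{hidden}
\|\zeta_\ell-\delta_\ell-e_\ell\|+\|\omega_\ell-\hat\omega_\ell\|\lesssim r^{3/2}.
\end{equation}
Since $\zeta_\ell-\delta_\ell-e_\ell=W_\ell(\omega_{\ell-1}-\hat\omega_{\ell-1})+\Delta W_\ell\,\omega_{\ell-1}$, the first term is controlled by induction. For the second term,
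\[
|\omega-\hat\omega|\le C|\zeta-\delta-e|+C|e|\min(1,|\delta|+|e|)+C\,1_{G^c}|e|
\]
entrywise. By (F2), $|\delta|+|e|\lesssim r^{1/2}$ outside a set of at most $rm$ indices. On that set and on $G^c$ we use that $e$ is flat. This proves \eqref{hidden}.

\emph{Step 3: an exact identity.} From $\omega_\ell=D_\ell\zeta_\ell+\Phi(z_\ell,\zeta_\ell)$ we obtain
\[
\ip{g_\ell}{\omega_\ell}=\ip{g_{\ell-1}}{\omega_{\ell-1}}+\ip{D_\ell g_\ell}{\pi_\ell+\Delta W_\ell\,\omega_{\ell-1}}+\ip{g_\ell}{\Phi(z_\ell,\zeta_\ell)},
\]
where the first term on the right is absent for $\ell=1$. Summing over $\ell$ yields
\[
f_\Theta=\ip{a+\Delta a}{u_H}+\ip{\Delta a}{\omega_H}+\sum_\ell\ip{D_\ell g_\ell}{\pi_\ell+\Delta W_\ell\,\omega_{\ell-1}}+\sum_\ell\ip{g_\ell}{\Phi(z_\ell,\zeta_\ell)}.
\]
Each $\omega$ is multiplied by a component of $\Delta$. By \eqref{hidden}, replacing it by $\hat\omega$ causes an error $\lesssim r^{5/2}$. In the last sum we replace $g$ by $\bar g$, with error at most $C\|g-\bar g\|$.

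\emph{Step 4: the remainder terms.} By \eqref{hidden}, the vector $v=\zeta-\delta$ is flat and $\|v-e\|\lesssim r^{3/2}$. Integrating $|\partial_t\Phi(z,t)-\sigma''(z)t|\le C\min(|t|,t^2)$ from $\delta$ to $\delta+v$ gives
\[
\big|\Phi(z,\zeta)-\Phi(z,\delta)-\sigma''(z)\big(\delta v+\tfrac12v^2\big)\big|\le C|v|\min(w,w^2),\qquad w=|\delta|+|v|.
\]
By (F1) and (F2), the right hand side has average $\lesssim r^{5/2}$. We pair with $\bar g$, whose entries are at most $2\lambda$, and replace $v$ by $e$. In the mixed term we also replace $\Lambda$ by $\bar\Lambda$, using (F1) for the sparse vector $1_{G^c}\delta$. The result is
\[
\big|\ip{\bar g}{\Phi(z,\zeta)}-\ip{\bar g}{\Phi(z,\delta)}-\ip{\bar\Lambda\delta}e-\tfrac12\ip\Lambda{e^2}\big|\lesssim\lambda r^{5/2}.
\]

\emph{Step 5: the term $\ip\Lambda{e^2}$.} Split $s_h=s_h'+s_h''$ as in the definition of sparsity, and choose $M$ with $r\le M\lesssim r$ and $\|s_h'\|\le M$ for all $h$. The vector $e'=\sum_{h<\ell}J_{\ell h}s_h'$ is flat, and $\|e-e'\|\lesssim r^{3/2}$. Let $y=\min\{\lambda^2M^2,(e')^2\}$.

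Since $\lambda$ exceeds any fixed power of $\log(1/r)$, (F3) shows that $y=(e')^2$ at all but $rm$ indices. By flatness, $|e^2-y|$ has average $\lesssim r^{5/2}$. Applying \eqref{rip2} to the vectors $s_h'/M$, we conclude that
\[
|\ip\Lambda{e^2}|\lesssim\lambda r^{5/2}+\|g-\bar g\|+|\ip{g\,\sigma''(z)}y|\lesssim\lambda^2r^{5/2}+\|g-\bar g\|.\qedhere
\]
\end{proof}

\subsection{Polynomial Approximation}\label{sec tame}

Call a field \emph{tame} if it can be built in at most $n$ steps of the following kinds:
\begin{itemize}
\item take a basic field, the field $\Delta W_1u_0$, or a constant vector of norm at most $4$;
\item add two fields, or apply an $x$-independent $m\times m$ matrix of operator norm at most $3$;
\item multiply a field by some $\bar D_\ell$ or $\bar\Lambda_\ell$.
\end{itemize}
The fields $\pi_\ell$ and $\delta_\ell$ are built in this way. The fields $\hat\omega_\ell$ and $e_\ell$ arise from $\sigma(z_h+\delta_h)$, $u_h$ and $\delta_h$ by taking linear combinations and applying products of the matrices $W$ and $\bar D$. In \eqref{fhat}, move these matrices and $\Delta W_\ell$ to the other side of the inner products by transposition. We find that, for a suitable $n=n(L)$,
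\begin{equation}\label{shallow}
\hat f\ \text{ is a sum of at most $n$ terms $\ip B{\psi(F)}$ with $B,F$ tame and }\psi\in\{\mathrm{id},\sigma\}.
\end{equation}
This fixes $n$. On $\mathcal E$, every tame field satisfies $\|V(x)\|\le C\lambda^n$.

\begin{lemma}\label{lem tame}
For every $A>0$ there is $j=j(\sigma,L,\alpha,A)$ such that on $\mathcal E$, for every tame field $V$, there is a polynomial field $P$ of degree at most $j$ with
\[
\|V-P\|_Q\le C_{\alpha,A}\,r^A,\qquad[P]\le C_{\alpha,A}\,\lambda^nd^j .
\]
\end{lemma}

\begin{proof}
We use induction on the number of steps, for all $A$ at once, and show that each step costs at most one factor $\lambda$. For basic fields use \eqref{goodavg}. The other starting fields are polynomial with $[P]\le4\sqrt d$. Sums are immediate. A constant matrix acts on each of the at most $(d+1)^j$ coefficient vectors of $P$, so it increases $[P]$ by a factor of at most $3(d+1)^j$.

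Finally, let $U$ be $\bar D_\ell$ or $\bar\Lambda_\ell$, and let $P$ approximate $V$ with exponent $A+1$. Every entry of $U$ satisfies \eqref{good}. Hence for every $j'$
\[
\|UV-(T_{j'}U)P\|_Q\le C\lambda\|V-P\|_Q+K_{j'}r^{\alpha j'-2}[P],\qquad[(T_{j'}U)P]\le K_{j'}\lambda d^{j'}[P].
\]
Since $d\le r^{-1/\alpha}$, we have $[P]\le C_{\alpha,A}\,r^{-1-j/\alpha}$. It suffices to take $\alpha j'\ge A+3+j/\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop main}]
Apply Lemma~\ref{lem tame} with $A=3$ to the fields in \eqref{shallow}, and set $k=2j$. Lemma~\ref{lem reduce} for each neuron and Cauchy--Schwarz over the neurons show that on $\mathcal E$, for all $\|\Delta\|\le r$,
\[
\Big|\int f^*\hat f\d Q\Big|\lesssim\lambda^nr^3+\lambda^{2n}d^k\rho_k(f^*,Q).
\]
Now integrate Lemma~\ref{lem expand} in $x$ and use \eqref{clip}. On $\mathcal E$ the difference $f_\Theta-\hat f$ is bounded independently of $m$, so the points at which $\mathcal E_x$ fails contribute $o(1)$ in expectation. By \eqref{lip}, the failure of $\mathcal E$ contributes at most $Cr^3$. As $\lambda^{2n}=r^{-\alpha/2}$, we obtain for small $r$
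\[
\limsup_{m\to\infty}\E\big[1_{\{\Theta_0\in\Omega\}}\Gamma(r,Q)\big]\le\tfrac12\,r^{-\alpha}\big(r^{5/2}+d^k\rho_k(f^*,Q)\big).
\]
By \eqref{lip}, $\Gamma(r,Q)$ is a bounded $C$-Lipschitz function of $\Theta_0\in\Omega$. Extend it to all parameters with the same bounds. In an orthonormal basis for $\|\cdot\|$, the coordinates of $\Theta_0$ are independent Gaussians of variance $1/m$. By Gaussian concentration the extension has variance at most $C/m$, and the claim follows.
\end{proof}

\section{A Curse of Dimensionality for Realizable Targets}\label{sec curse}

Let $\Psi$ be the piecewise linear function which interpolates $\Psi(i)=(-1)^i$, $i\in\mathbb Z$. For every $K\in\mathbb N$,
\begin{equation}\label{wave}
\Psi(t)=\sum_{i=-1}^Kc_i\,(t-i)_+\quad\text{on }[0,K],\qquad\text{with }|c_i|\le4 .
\end{equation}

\begin{lemma}\label{lem target}
Let $d,k\ge1$ and $M,N\ge2$ be integers and $n=MN$. There are continuous piecewise linear functions $\phi_1,\dots,\phi_d:[0,1]\to[0,2]$, with at most $3n$ pieces and Lipschitz constant at most $4n$, such that $y(x)=\Psi\big(\sum_j\phi_j(x_j)\big)$ satisfies
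\[
\int_{[0,1]^d}y^2\d x\ge\frac16\qquad\text{and}\qquad\rho_k(y,Q)\le C_{d,k}\Big(\frac{\log n}M\Big)^{d/2}
\]
for the uniform distribution $Q$ on each of the $N^d$ grid cubes of side length $1/N$.
\end{lemma}

\begin{proof}
Take independent uniform points $\vartheta_{j,0},\dots,\vartheta_{j,n}$, $1\le j\le d$, on the circle $\R/4\mathbb Z$. As $s$ runs through $I_i=[\frac{i-1}n,\frac in]$, let $\vartheta_j(s)$ move at constant speed along the positively oriented arc from $\vartheta_{j,i-1}$ to $\vartheta_{j,i}$. Let $\phi_j(s)$ be the distance from $\vartheta_j(s)$ to $0$. These functions have the required form.

By rotation invariance, each $\phi_j(s)$ is uniform on $[0,2]$. Thus $y(x)$ is uniform on $[-1,1]$ for every $x$. The variable $\int y^2\in[0,1]$ has mean $1/3$, so it is at least $1/6$ with probability at least $1/5$.

Let $l$ be odd and $X_j=\exp(\mathrm i\pi l\phi_j)$. This process is centered and has modulus one. Its restrictions to the intervals $I_i$ with even $i$ are independent, and likewise for odd $i$. Let $I$ be a union of $M$ such intervals, equipped with normalized Lebesgue measure $\mu$. For deterministic $h$ and $q\ge2$, Hoeffding's inequality gives the moment bound
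\[
\Big\|\int_IX_jh\d\mu\Big\|_q\le C\sqrt{q/M}\,\|h\|_{L^2(\mu)}.
\]
We apply this to $X_1,\dots,X_d$ in turn, using independence and Minkowski's integral inequality. The Fourier series of $\Psi$ shows that $y(x)=\sum_{l\text{ odd}}\frac4{\pi^2l^2}\prod_j\exp(\mathrm i\pi l\phi_j(x_j))$, and the coefficients sum to one. Hence
\[
\Big\|\int yh\d Q\Big\|_q\le\big(C\sqrt{q/M}\big)^d\|h\|_{L^2(Q)}.
\]

Let $h=p_+$, where $p$ ranges over a minimal $M^{-d}$-net of $\{\deg p\le k,\ |p|_1\le1\}$ in the norm $|\cdot|_1$. There are at most $n^{C'}$ pairs $(p,Q)$, with $C'=C'(d,k)$. Take $q=\log(10\,n^{C'})$. By Markov's inequality, with probability at least $9/10$ all pairs satisfy $|\int yp_+\d Q|\le e\,(C\sqrt{q/M})^d$. Passing from the net to all $p$ adds at most $M^{-d}$. Since $1/5+9/10>1$, some realization has both properties.
\end{proof}

\begin{lemma}\label{lem embed}
If $f^*$ is an $L$-layer unit ReLU network, then $\inf_{\|\Theta-\Theta_0\|\le1}\Risk(\Theta)\to0$ in probability.
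\end{lemma}

\begin{proof}
Pad the parameters $W_\ell^*,b_\ell^*,a^*$ of $f^*$ with zeros and set
\[
\Delta W_1=\sqrt m\,W_1^*,\qquad\Delta W_\ell=W_\ell^*\quad(\ell\ge2),\qquad\Delta b_\ell=\sqrt m\,b_\ell^*,\qquad\Delta a=\sqrt m\,a^*.
\]
Then $\|\Delta\|\le1$. Fix $x$, and let $\tilde u_\ell$ and $u^*_\ell$ be the activations of $f_{\Theta_0+\Delta}$ and of $f^*$. As $\Delta$ is deterministic, the initial weights contribute to each pre-activation a conditionally Gaussian term whose variance is whp bounded by $C$. By \eqref{sigma} and induction, $m^{-1/2}\tilde u_{\ell,i}\to u^*_{\ell,i}$ in probability for each of the finitely many neurons of $f^*$.

The initial output weights contribute a term of conditional variance at most $C/m$. Thus $f_{\Theta_0+\Delta}(x)\to f^*(x)$ in probability. We conclude by \eqref{lip} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm curse}]
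Choose $\alpha\in(0,1/10)$ with $20/d+8\alpha<\gamma\,(1/2-2\alpha)$, and take $k$ from Theorem~\ref{thm plateau}. Define $r$ by $T=r^{-1/2+2\alpha}$. Apply Lemma~\ref{lem target} with
\[
N=\lceil r^{-\alpha}\rceil,\qquad M=\lceil r^{-5/d-\alpha}\rceil,\qquad n=MN,
\]
and set $f^*=c_0\,n^{-2}y$ for a small constant $c_0=c_0(d,L)\in(0,1)$.

We first check that $f^*$ is a unit ReLU network. Each $n^{-2}\phi_j$ is a constant in $[0,1]$ plus a sum $\sum_l\beta_l(s-s_l)_+$ with $s_l\in[0,1]$ and $\sum_l|\beta_l|\le n^{-2}\cdot3n\cdot8n=24$. We split each $\beta_l$ into factors of size $|\beta_l|^{1/2}$ inside and outside the ReLU. By \eqref{wave},
\[
n^{-2}y=\sum_{i=-1}^{2d}c_i\Big(\sum_jn^{-2}\phi_j(x_j)-n^{-2}i\Big)_+
\]
is then a three-layer ReLU network whose squared parameters sum to at most $C_d$. Inserting identity layers gives an $L$-layer representation with a similar bound. Multiplying all weights by $\tau\le1$ and the biases of layer $\ell$ by $\tau^\ell$ multiplies the function by a power of $\tau$. Hence for small $c_0$, $f^*$ is a unit ReLU network both with three and with $L$ layers. Lemma~\ref{lem embed} gives the first assertion.

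The grid cubes have diameter at most $r^\alpha\sqrt d$. On each of them, for large $T$,
\[
\rho_k(f^*,Q)\le C_{d,k}(\log n)^{d/2}\,r^{5/2+\alpha d/2}\le d^{-k}r^{5/2}.
\]
Moreover $\Rbar\ge c_0^2n^{-4}/12\ge c_d\,r^{20/d+8\alpha}$, and $20/d+8\alpha<2$. By Theorem~\ref{thm plateau} and the choice of $\alpha$, for large $T$ whp
\[
\Risk(\Theta_T)\ge c_d\,r^{20/d+8\alpha}-r^2\ge T^{-\gamma}.\qedhere
\]
\end{proof}

\section{Leaving the Plateau}\label{sec escape}

Let $\varphi(x)=(u_{H-1}(x),1)$ be the input of the last hidden layer at initialization. It takes values in the Hilbert space $\mathcal H=(\R^m,\|\cdot\|)\times\R$, or in Euclidean $\R^{d+1}$ if $L=2$. We write $v\cdot w$ and $|v|$ for the inner product and norm of $\mathcal H$.

\begin{proposition}\label{prop escape}
Let $0<\rho\le1$. Assume that whp there is a unit vector $v\in\mathcal H$ with
$\big|\int f^*\,(v\cdot\varphi)_+\d\P\big|\ge\rho$.
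Train $W_H,b_H,a$ with learning rate one and freeze the other parameters. Then whp
\[
\Risk(\Theta_T)\le\Rbar-c\rho^5\qquad\text{for }T=C\rho^{-3}.
\]
\end{proposition}

\begin{proof}
Condition on the frozen layers. We may assume that $|\varphi|\le C_0$, and we choose $v$ as a function of these layers. By symmetry we may take the integral to be positive.

Let $w_i\in\mathcal H$ consist of the $i$-th row of $W_H$, multiplied by $m$ if $L\ge3$, and the bias $b_{H,i}$. Then $f_\Theta=\frac1m\sum_ia_i\sigma(w_i\cdot\varphi)$, and the squared norm of the trained parameters is $\frac1m\sum_i(a_i^2+|w_i|^2)$. Initially, the pairs $(a_i,w_i)$ are independent standard Gaussians. They move with velocity $\nabla U_t$, where
\[
U_t(a,w)=a\int(f^*-f_{\Theta_t})\,\sigma(w\cdot\varphi)\d\P .
\]
Write $w_i(0)=s_iv+w_i^\perp$ with $w_i^\perp\perp v$. Let $K=C_1/\rho$ for a large constant $C_1$. Call neuron $i$ a \emph{seed} if
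\[
a_i(0),\,s_i\in[K,K+1]\qquad\text{and}\qquad\|w_i^\perp\cdot\varphi\|_{L^2(\P)}\le2C_0 .
\]
This event has probability at least $\frac34\cdot\frac1{2\pi}e^{-(K+1)^2}$. So whp the seeds make up a fraction of at least $\frac1{10}e^{-(K+1)^2}$ of the layer.

Suppose that $\Risk(\Theta_0)-\Risk(\Theta_T)\le(c_1\rho)^2/T$ for a small constant $c_1$. By \eqref{speed}, the path up to time $T$ has length at most $c_1\rho\le1$. We show that all seeds grow exponentially. For a seed, put
\[
\theta=(a,\,w-w^\perp),\qquad\mu=\frac{U_t}{|\theta|^2},\qquad\nu=\frac{\theta\cdot\nabla U_t}{|\theta|^2}=\frac d{dt}\log|\theta|,
\]
where $w^\perp$ is constant in time. With $h=w\cdot\varphi$ we have
\[
\theta\cdot\nabla U_t-2U_t=a\int(f^*-f_{\Theta_t})\big[h\sigma'(h)-\sigma(h)-\sigma'(h)\,w^\perp\cdot\varphi\big]\d\P .
\]
Since the risk decreases, $\|f^*-f_{\Theta_t}\|_{L^2(\P)}\le C$. By \eqref{sigma} it follows that $|\nu-2\mu|\le C/|\theta|$. By \eqref{lip}, $|\partial_tU_t|\le C|\theta|^2\|\dot\Theta_t\|$ when $|\theta|\ge1$. As long as $\nu$ has stayed positive, we therefore have $|\theta|\ge K$ and
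\[
\dot\mu=\frac{|\nabla U_t|^2}{|\theta|^2}-2\mu\nu+\frac{\partial_tU_t}{|\theta|^2}
\ge\nu(\nu-2\mu)-C\|\dot\Theta_t\|
\ge C\frac d{dt}\frac1{|\theta|}-C\|\dot\Theta_t\| .
\]

At time zero, $\|\sigma(h)-s\,(v\cdot\varphi)_+\|_{L^2(\P)}\le C$ and $as\ge\frac25|\theta|^2$. Whp $C_0\|f_{\Theta_0}\|_{L^2(\P)}\le\rho/6$, and then $\mu(0)\ge\rho/3-C/K$. For large $C_1$ and small $c_1$, integration gives
\[
\mu\ge\frac\rho3-\frac CK-Cc_1\rho\ge\frac\rho4,\qquad\nu\ge2\mu-\frac CK\ge\frac\rho4 .
\]
These bounds hold at time zero, and by continuity they persist up to time $T$. Every seed thus moves a distance of at least $e^{\rho T/4}-1$, so
\[
1\ge\|\Theta_T-\Theta_0\|^2\ge\tfrac1{10}\,e^{-(K+1)^2}\big(e^{\rho T/4}-1\big)^2 .
\]
This is false for $T=C\rho^{-3}$ with $C$ large. Hence the risk drops by more than $(c_1\rho)^2/T$. Since $\Risk(\Theta_0)\to\Rbar$ in probability, the claim follows.
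\end{proof}

\begin{remark}
If $L=2$ and $f^*$ is a two-layer unit ReLU network, expanding one factor in $\int(f^*)^2\d\P$ shows that the proposition applies with $\rho=2\Rbar$. Training then makes progress by time $C\,\Rbar^{-3}$ in every dimension. In Theorem~\ref{thm curse}, the initial plateau lasts for a time of roughly $\Rbar^{-d/40}$ or more.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm char}]
\emph{Sufficiency.} An affine function $p$ with $|p|_1\le1$ equals $v\cdot(u_0,1)$ for some $|v|\le1$. So for $L=2$, Proposition~\ref{prop escape} applies with $\rho=\rho_1$. For $L\ge3$, approximate a maximizer in the definition of $\rho_k$ to accuracy $\rho_k/2$ by Lemma~\ref{lem features} in the appendix. After normalizing, the proposition applies with $\rho=c_k\rho_k$. This proves part 2 and one direction of part 1.

\emph{Necessity for two layers.} By Lemma~\ref{lem reduce} with constant $q$ and by Cauchy--Schwarz,
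\[
\Big|\int f^*f_\Theta\d\P\Big|\le C\|a\|\big(1+\|b_1\|+\sqrt{d/m}\,|W_1|_F\big)\rho_1.
\]
Within distance one of $\Omega$ we have $|W_1|_F\le4\sqrt{md}$. Thus whp
\begin{equation}\label{two}
\Gamma(1,\P)\le Cd\,\rho_1 .
\end{equation}
By Lemma~\ref{lem trap}, weak learnability with exponent $A$ forces $Cd\rho_1\ge d^{-A}$ for all large $d$.

\emph{Necessity for any depth.} Assume weak learnability at depth $L$ with exponent $A\ge1$. Suppose that $\P_d$ is a finite convex combination of measures $Q$ whose supports have diameter at most $2d^{1/2-\eps}$. Put $r=d^{-4A}$, fix $\alpha<\min\{1/10,\eps/(4A)\}$, and take $k$ from Theorem~\ref{thm plateau}. For large $d$,
\[
2d^{1/2-\eps}\le r^\alpha\sqrt d,\qquad d\le r^{-1/\alpha},\qquad r^{-1/2+2\alpha}\ge d^A,\qquad r^2<d^{-A}.
\]
The conclusion of Theorem~\ref{thm plateau} would contradict weak learnability. Hence for all large $d$,
\begin{equation}\label{cell}
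\rho_k(f_d^*,Q)>d^{-k-10A}\qquad\text{for at least one of the measures }Q .
\end{equation}
In case (a), take $Q=\P_d$. In case (b), obtain the measures $Q$ by fixing the irrelevant coordinates. Substituting their values into $p$ does not increase $|p|_1$, so $\rho_k(f^*_d,Q)\le\rho_k(f^*_d,\P_d)$. In both cases $\rho_k$ is noticeable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor gip}]
The count $S$ is a polynomial of degree $s$ with $|S|_1\le d^{1+s/2}$, and $\GIP_s=\Psi(S)$. Expanding one factor of $1=\int\GIP_s^2\d\P$ by \eqref{wave} gives $\rho_s\ge c\,d^{-2-s/2}$. The positive statements now follow from Theorem~\ref{thm char}.

For the negative statements we recall the argument of \cite{BNS92}. Consider $n$ blocks, and let $Y_l\in\{0,1\}^n$ encode the $l$-th coordinate of each block. If $\deg p<s$, every monomial of $p$ misses some $Y_l$. For real $t$, the function $e^{\mathrm itp}$ is therefore a product of $s$ factors of modulus one, the $l$-th of which does not depend on $Y_l$. With an independent copy $Y'$, $s$ applications of Cauchy--Schwarz yield
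\[
\Big|\int\GIP_s\,e^{\mathrm itp}\d\P\Big|^{2^s}\le\E_{Y,Y'}(-1)^{\sum_j\prod_l(Y_{lj}+Y'_{lj})}=(1-2^{1-s})^n .
\]
On $[-1,1]$, the function $z_+$ is the sum of an absolutely convergent trigonometric series. Hence
\[
\rho_k\le C\exp(-2n/4^s)\qquad\text{for }k<s .
\]
For fixed $s\ge2$, combine this bound for $k=1$ with \eqref{two} and Lemma~\ref{lem trap}.

For $s=\lfloor\frac18\log_2d\rfloor$, fix all coordinates outside $n=\lfloor\sqrt d\rfloor$ blocks. For large $d$, the resulting measures $Q$ have supports of diameter at most $d^{1/3}$. On each support the target is, up to sign, a generalized inner product with $n$ blocks. So $\rho_k(\GIP_s,Q)\le C\exp(-d^{1/4})$ for every fixed $k$ and large $d$, which rules out \eqref{cell}.
\end{proof}

\section{Discussion}\label{sec discussion}

We have shown that a nearby minimizer does not protect deep mean field training from the curse of dimensionality, and we have identified the correlation which ends the initial plateau. The lower bounds use the dynamics only through \eqref{speed}. They therefore also hold for learning rates in $[0,1]$ which vary in time or are chosen with knowledge of the target.

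\subsection{Interpretation}

Creating one new neuron requires changing its incoming and its outgoing weights. A displacement $r$ then affects the output at order $r^2$. The same order occurs in \eqref{speed}, and it allows exponential growth from exponentially few seeds. In the first hidden layer, a new neuron sees affine functions of the input. In a later layer it sees random features, from which it can form polynomials of bounded degree. This explains the advantage of a third layer.

Feeding new neurons into other new neurons requires changing three sets of weights, which affects the output only at order $r^3$. Lemma~\ref{lem expand} shows that the random weights already present do not provide such a composition at order $r^2$. Near initialization, the nested structure which distinguishes deep function spaces is thus almost invisible to the flow.

\subsection{Implications and Open Problems}

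A convergence theorem for deep mean field training with a dimension-independent polynomial rate must assume more than a norm bound on the target. Neither unlimited width nor unlimited data removes this need.

Our results have several limits. The target in Theorem~\ref{thm curse} depends on $T$, so the theorem concerns the worst case over a unit ball, and the constant $40$ is not optimized. The proof uses the smoothness of $\sigma$ and does not cover the training of ReLU networks. We have not proved part 3 of Theorem~\ref{thm char} for general targets depending on all coordinates of $\{\pm1\}^d$, nor part 2 when all layers are trained at the same rate. The positive results rely on exponentially rare neurons, so they bound training time and not computational cost. Finally, Theorem~\ref{thm char} describes only the first progress. Once some features have been learned, additional layers may be able to compose them, and describing the later plateaus remains open.

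\appendix

\section{Polynomials from Deep Random Features}

The following lemma rests on the well-known kernel recursion for wide random networks, see \cite{DFS16}.

\begin{lemma}\label{lem features}
Let $\P$ be concentrated on a centered sphere of radius at most $\sqrt d$, and let $1\le\ell\le H$. Let $\deg p\le k$, $|p|_1\le1$ and $\eps>0$. Then whp there is $v\in\R^m$ with $\|v\|\le C_k$ such that the initial features satisfy $\|\ip v{u_\ell}-p\|_{L^2(\P)}\le\eps$.
\end{lemma}

\begin{proof}
Let $K_0(x,x')=x\cdot x'/d$ and $K_\ell(x,x')=\E[\sigma(Z_x)\sigma(Z_{x'})]$, where $Z$ is a centered Gaussian process with covariance $1+K_{\ell-1}$. The law of large numbers, applied one layer at a time, shows that $\ip{u_\ell(x)}{u_\ell(x')}\to K_\ell(x,x')$ in probability.

On the sphere, the variance $q$ of $Z_x$ is constant and lies in $[1,C]$. With a standard Gaussian $G$, the Hermite expansion reads
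\[
K_\ell=\sum_{j\ge0}\beta_j(q)\,(1+K_{\ell-1})^j,\qquad\beta_j(q)=\frac1{j!}\big(\E\,\sigma^{(j)}(\sqrt q\,G)\big)^2 .
\]
As $\sigma$ is not a polynomial, $\sup_{j\ge k}\beta_j(q)>0$. This supremum is lower semi-continuous in $q$, so it has a positive lower bound on $[1,C]$.

Write $K\succeq K'$ if $K-K'$ is a positive semi-definite kernel. By the Schur product theorem, $(1+K_{\ell-1})^j\succeq(1+K_{\ell-1})^k$ for $j\ge k$. Hence $K_1\succeq c_k(1+K_0)^k$ and $K_\ell\succeq cK_{\ell-1}$. Expanding $(1+K_0)^k$, we obtain
\[
K_\ell(x,x')\succeq c_k\,M(x)M(x')
\]
for every monomial $M$ of degree at most $k$ in $x/\sqrt d$. This means that $M$ has norm at most $c_k^{-1/2}$ in the reproducing kernel Hilbert space of $K_\ell$. By the triangle inequality, so does $p$.

Approximate $p$ in this norm, and hence uniformly on the sphere, by a finite sum $\tilde p=\sum_i\tau_iK_\ell(x_i,\cdot)$. Set $v=\sum_i\tau_iu_\ell(x_i)$. In probability, $\|v\|$ converges to the Hilbert space norm of $\tilde p$, and $\ip v{u_\ell(x)}\to\tilde p(x)$ for every $x$. The claim follows from \eqref{lip} and dominated convergence.
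\end{proof}

\end{document}
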